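# Critical edges for the assignment problem: a single-exponential algorithm, and an exponent below k for bounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a complete bipartite graph with $n$ vertices on each side and integer edge costs. k Most Vital Edges Assignment asks for $k$ edges whose deletion makes the cheapest assignment as expensive as possible. Min Edge Blocker Assignment asks for the fewest deletions that bring its cost up to a given threshold. Bazgan, Toubaline and Vanderpooten solved these problems in time $O(n^{k+2})$ and $O(n^{n+1})$, and asked for better exact algorithms. We give two.

For arbitrary costs, both problems are solved in time $6.75^n$, up to a polynomial factor. For costs in $\{0,\dots,W\}$, the first problem is solved in time $f(k,W)\,n^{0.948k+O(1)}$. The same exponent holds for arbitrary costs when the required increase is bounded. The second algorithm rests on a structural result: three quarters of the deleted edges witness every bottleneck of a suitable solution, so the other edges can be found by clique detection.

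We also show that time $2^{o(n)}$ for arbitrary costs would solve Subset Sum in subexponential time, and that costs in $\{0,1,2\}$ already encode $k$-Clique with exactly $k$ deletions.

**Keywords:** most vital edges, min edge blocker, assignment problem, exact algorithm, flow augmentation, clique detection.

## 1 Introduction

A system that assigns resources to tasks can usually absorb the loss of one link by reassigning a few tasks. Several simultaneous losses can do much more damage, because the reassignments compete for the same resources. Two standard problems measure this vulnerability. The *k most vital edges* problem fixes the number of losses and maximizes the resulting cost. The *min edge blocker* problem fixes a cost and minimizes the number of losses needed to reach it. This paper studies their exact resolution for the assignment problem.

Blocking maximum matchings is NP-hard in unweighted bipartite graphs [16], and W[1]-hard when parameterized by the number of deleted edges [15, 7]. The assignment versions were studied by Bazgan, Toubaline and Vanderpooten [1]. They transferred inapproximability results from shortest paths, for which stronger conditional bounds were later obtained by Lee [10]. They also gave a search tree that repeatedly branches on the $n$ edges of an optimal assignment. It solves k Most Vital Edges Assignment in time $O(n^{k+2})$ and Min Edge Blocker Assignment in time $O(n^{n+1})$. They left open whether better exact algorithms exist, and to our knowledge neither bound has been improved.

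We improve both. For arbitrary costs, we find $k$ most vital edges in time $\binom{2n-1+k}{k}$, up to a polynomial factor. This gives single-exponential algorithms for both problems. The method adapts the enumeration of bases of a linear program with few violated constraints, developed in computational geometry by Clarkson [2] and Matoušek [12] (see also [6]). It is effective here because both the dimension of the dual program and the number of deletions are $O(n)$.

For fixed $k$, this bound is still of order $n^k$. Our main technical result lowers the exponent to $0.948k+O(1)$ when the costs are bounded, or when the costs are arbitrary and the required increase is bounded. The latter case includes destroying all optimal assignments, and hence all perfect matchings of a bipartite graph.

The difficulty is that the effect of deletions is not determined by their pairwise effects. We prove that at most $3k/4$ of the deleted edges witness all the places where reassignments compete. Once these edges are guessed, a two-sided form of directed flow augmentation [8] leaves only pairwise conditions on the others. These conditions are handled by fast clique detection [13]. We do not obtain an exponent below $k$ when both the costs and the increase are unbounded.

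The Exponential Time Hypothesis and the $k$-Clique Hypothesis have recently been reported to be false (see the account in [17]). We therefore state the limits to further progress as unconditional reductions.

Section 2 collects definitions and known results, and Section 3 gives the reductions. Sections 4 and 5 present the algorithms for arbitrary and for bounded costs. Section 6 concludes.

## 2 Basic concepts and preliminary results

Let $G$ be a complete bipartite graph with edge set $E$. Its two sides consist of *rows* and *columns*, each indexed by $[n]=\{1,\dots,n\}$. Edge $(i,j)$ joins row $i$ to column $j$ and has a nonnegative integer cost $c_{ij}$. An *assignment* is a perfect matching. For $S\subseteq E$, let $\varphi(S)$ be the minimum cost of an assignment in $G-S$, with $\varphi(S)=+\infty$ if there is none. We write $|I|$ for the size of the input.

k Most Vital Edges Assignment
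**Input:** The graph $G$, its costs, and an integer $k$.
**Output:** A set $S\subseteq E$ with $|S|\le k$ that maximizes $\varphi(S)$.

Min Edge Blocker Assignment
**Input:** The graph $G$, its costs, and an integer $U$.
**Output:** A smallest set $S\subseteq E$ with $\varphi(S)\ge U$.

Since $\varphi$ is nondecreasing, requiring $|S|=k$ in the first problem gives the same optimum. The next lemma holds because the $n$ cyclic shifts of $[n]$ are edge-disjoint assignments.

**Lemma 1 ([1])** *If $|S|\le n-1$, then $G-S$ contains an assignment.*

Deleting the $n$ edges of one row destroys all assignments, so we assume that $k\le n-1$.

A *potential* $\pi=(p,q)$ gives a number $p_i$ to each row and a number $q_j$ to each column. Its *value* is $val(\pi)=\sum_i p_i-\sum_j q_j$. Edge $(i,j)$ is *violated* if $p_i-q_j>c_{ij}$, and *tight* if $p_i-q_j=c_{ij}$. The potential is *feasible for $S$* if all violated edges belong to $S$. We use the classical duality theorem in the following form.

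**Lemma 2 ([9])** *If $\pi$ is feasible for $S$, then $\varphi(S)\ge val(\pi)$. Equality holds if and only if the tight edges of $G-S$ contain an assignment, and then every optimal assignment of $G-S$ is tight. If $\varphi(S)$ is finite, some integral feasible potential attains equality.*

We also need the skew version of Bollobás's set-pair inequality.

**Lemma 3 ([5])** *Let $(A_h,B_h)$, $h=1,\dots,m$, be pairs of disjoint sets with $|A_h|\le a$ and $|B_h|\le b$. If $A_h\cap B_{h'}\neq\emptyset$ whenever $h<h'$, then $m\le\binom{a+b}{b}$.*

Consider now a digraph $D$ whose arcs have unit or infinite capacity, together with disjoint sets of sources and sinks. A *cut* is a set $Z$ of unit arcs that meets every path from a source to a sink. A cut $Z$ is inclusion-minimal exactly when, for every $z\in Z$, a source reaches the tail of $z$ and the head of $z$ reaches a sink, both in $D-Z$. We use deterministic flow augmentation, restricted to minimal cuts.

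**Lemma 4 ([8, Theorem 3.2])** *Let $D$ have $N$ vertices, one source $s$ and one sink $t$, and let $\kappa$ be an integer. In time $2^{O(\kappa^4\log\kappa)}N^{O(1)}$ one can list pairs $(A,\mathcal P)$, where $A$ is a set of new arcs of infinite capacity and $\mathcal P$ is a set of $s$–$t$ paths in $D+A$, no two sharing a unit arc. For every minimal cut $Z$ with $|Z|\le\kappa$, some listed pair has the following properties.*

*(i) The same vertices are reachable from $s$ in $D-Z$ and in $(D+A)-Z$.*

*(ii) $\mathcal P$ has $|Z|$ paths, each containing exactly one arc of $Z$.*

Finally, fix a constant $\gamma\in[0,1]$ such that a clique on $r$ vertices in an $N$-vertex graph can be found, or shown not to exist, in time $N^{\gamma r+O(1)}$ times a function of $r$. The algorithm of Nešetřil and Poljak [13], with matrix multiplication exponent $\omega<2.372$ [3], allows $\gamma=0.791$. Throughout, $O(1)$ in an exponent denotes an absolute constant.

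## 3 Complexity

Both problems answer the question of whether some set $S$ with $|S|\le k$ has $\varphi(S)\ge U$. We give two reductions to this question.

In both reductions the diagonal edges $(i,i)$ have cost 0, and we view assignments as permutations of $[n]$. For a set $S$, put $T(S)=\{i:(i,i)\in S\}$. An index is *untouched* if neither its row nor its column meets $S$. If $|S|\le k$, at most $2k$ indices are touched.

**Theorem 1** *For $k\ge2$, deciding whether an $N$-vertex graph has a clique of size $k$ reduces in time $O((N+k)^2)$ to an instance of k Most Vital Edges Assignment with the same $k$, with $n=N+3k$, and with costs in $\{0,1,2\}$.*

**Proof:** Add $3k$ isolated vertices to the graph and number all vertices by $[n]$. For $i\ne j$, let $c_{ij}=2$ if $i$ and $j$ are adjacent, and $c_{ij}=1$ otherwise. Let $U=2k$.

Let $T$ be a clique of size $k$. Put $(p_i,q_i)=(2,0)$ for $i\in T$ and $(p_i,q_i)=(1,1)$ otherwise. This potential has value $2k$ and violates only the edges $(i,i)$ with $i\in T$. By Lemma 2, deleting these $k$ edges gives cost at least $U$.

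Conversely, let $|S|\le k$. At least $k$ isolated vertices are untouched. Swapping each index of $T(S)$ with a different one of them gives an assignment of $G-S$ of cost $2|T(S)|$. Thus $\varphi(S)\ge U$ forces $S$ to consist of $k$ diagonal edges. If two indices of $T(S)$ were nonadjacent, we could swap these two with each other instead and pay $2k-2$. Hence $T(S)$ is a clique. □

In $k$-SUM we are given $k$ lists of $m$ integers, and we ask whether one integer can be chosen from each list so that the sum is zero.

**Theorem 2** *For odd $k\ge5$ and $m\ge3$, $k$-SUM reduces in polynomial time to an instance of k Most Vital Edges Assignment with the same $k$ and with $n=km$. Moreover, if either of our two problems can be solved in time $2^{o(n)}|I|^{O(1)}$, then Subset Sum with $N$ items can be solved in time $2^{o(N)}$ times a polynomial in its input size.*

**Proof:** Create one index $i$ for each list entry. Let $w_i$ be its integer and $h(i)\in\mathbb Z_k$ its list. Put $B=k(1+\max_i|w_i|)$, $L=k(k+1)B$ and $U=kL$. For $i\ne j$, define
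$$c_{ij}=\begin{cases}L-kB&\text{if }h(j)=h(i),\\ L+w_i&\text{if }h(j)=h(i)+1,\\ L-w_i&\text{if }h(j)=h(i)-1,\\ L+B&\text{otherwise.}\end{cases}$$
A permutation that moves fewer than $k$ indices costs at most $(k-1)(L+B)<U$. One that moves more than $k$ indices costs at least $(k+1)(L-kB)=U$.

Let $|S|\le k$ and $T=T(S)$. We first show that $\varphi(S)<U$ if $|T|<k$.

- If $|T|\le2$, swap each index of $T$ with a different untouched index. This moves at most $4<k$ indices.
- If $3\le|T|\le k-1$, extend $T$ to a set of $k-1$ indices. The $k-2$ nontrivial cyclic shifts of this set are edge-disjoint, and $S$ has at most $k-3$ off-diagonal edges. So one shift avoids $S$.

Assume now that $|T|=k$. An assignment of $G-S$ cheaper than $U$ must move exactly the indices of $T$. If two of them belong to the same list, swap these two and permute the others cyclically. The cost is at most $2(L-kB)+(k-2)(L+B)<U$.

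It remains to consider the case where $T$ has one index in each list. A permutation moving exactly $T$ and using an edge of cost $L+B$ costs more than $U$. Any other such permutation sends each list to a neighbouring list. As $k$ is odd, it is one of the two rotations, whose costs are $U\pm\sum_{i\in T}w_i$. Thus $\varphi(S)\ge U$ if and only if $\sum_{i\in T}w_i=0$.

For Subset Sum, add zero items until there are $2k$ items, with $k\ge5$ odd. Group the items in pairs, and let each list contain the four subset sums of one pair. Subtract the target from every entry of the first list. The reduction then gives $n=4k=2N+O(1)$. □

## 4 Exact resolution for arbitrary costs

We branch on a canonical dual solution, and discard every deleted edge that this solution does not violate. We will see that few distinct sets survive.

We first remove degeneracy. Number the edges from 1 to $n^2$, and replace the cost $c$ of the $h$-th edge by $2^{n^2}c+2^{h-1}$. The old value of $\varphi(S)$ is recovered from the new one by dividing by $2^{n^2}$ and rounding down. In addition, no nonempty signed sum of costs of distinct edges is zero. Indeed, if $h$ is the smallest edge number involved, the sum is not divisible by $2^h$. We use the new costs throughout this section.

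The *score* of a potential is the pair
$$\Big(val(\pi),\ -\sum_ip_i-\sum_jq_j\Big),$$
and scores are compared lexicographically. Let $|S|\le n-1$. Adding a constant to all coordinates of a potential changes neither its value nor its violated edges. So there are nonnegative potentials of value $\varphi(S)$ that are feasible for $S$. By Lemma 2, they are the nonnegative feasible potentials for which a fixed optimal assignment is tight. They form a polyhedron closed under componentwise minimum.

Hence there is a unique potential $\pi(S)$ of maximum score among the nonnegative potentials feasible for $S$. It can be computed in polynomial time by linear programming. Let $V(S)\subseteq S$ be the set of edges it violates, and let $B(S)$ be the set of its tight edges in $G-S$. We call $S$ *closed* if $V(S)=S$. Distinct closed sets have distinct potentials.

**Lemma 5** *Let $|S|\le n-1$.*

*(i) $B(S)$ is a spanning forest, and each of its trees has exactly one vertex of potential zero. In particular, $|B(S)|\le2n-1$.*

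*(ii) Every nonnegative potential other than $\pi(S)$ that violates no edge of $B(S)$ has a smaller score than $\pi(S)$.*

*(iii) $\pi(V(S))=\pi(S)$. Hence $V(S)$ is closed and $\varphi(V(S))=\varphi(S)$.*

**Proof:** *(i)* Along a cycle of tight edges, the alternating sum of the costs is zero. The same holds along a tight path between two vertices of potential zero. Both are excluded by the perturbation.

By Lemma 2, $B(S)$ contains an assignment, so each tree has as many rows as columns. If a tree had no vertex of potential zero, we could decrease all its coordinates by a small $\varepsilon>0$. This would preserve feasibility and value, and increase the score.

*(ii)* Suppose $\pi'$ is a counterexample. For small $\varepsilon>0$, the potential $(1-\varepsilon)\pi(S)+\varepsilon\pi'$ is nonnegative and feasible for $S$. Its score is at least that of $\pi(S)$, contradicting uniqueness.

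*(iii)* The potential $\pi(S)$ is feasible for $V(S)$, and every potential feasible for $V(S)$ is feasible for $S$. □

**Lemma 6** *There are at most $\binom{2n-1+k}{k}$ closed sets of size at most $k$.*

**Proof:** List them as $S_1,\dots,S_m$ by nondecreasing score of their potentials. By definition, $B(S_h)\cap S_h=\emptyset$. For $h<h'$, Lemma 5(ii) shows that $\pi(S_{h'})$ violates an edge of $B(S_h)$. Thus $B(S_h)\cap S_{h'}\ne\emptyset$. Apply Lemma 3 with $a=2n-1$ and $b=k$. □

**Theorem 3** *For arbitrary costs, k Most Vital Edges Assignment can be solved in time $\binom{2n-1+k}{k}|I|^{O(1)}$. Both this problem and Min Edge Blocker Assignment can be solved in time $6.75^n|I|^{O(1)}$.*

**Proof:** Start with a list containing only the empty set. For each listed set $S$ with $|S|<k$ and each $e\in B(S)$, compute $V(S\cup\{e\})$ and add it to the list if it is new. Every listed set is closed and has size at most $k$. Keeping the sets in a balanced search tree, we obtain the first time bound from Lemma 6.

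We show that every closed set $S^*$ with $|S^*|\le k$ is listed. Among the listed subsets of $S^*$, choose $S$ whose potential has maximum score, and suppose that $S\ne S^*$. Then $|S|<k$. Since $\pi(S)$ is feasible for $S^*$ and differs from $\pi(S^*)$, it has a smaller score than $\pi(S^*)$. By Lemma 5(ii), there is an edge $e\in B(S)\cap S^*$.

If $\pi(S\cup\{e\})$ were equal to $\pi(S)$, then $B(S\cup\{e\})=B(S)\setminus\{e\}$ would have a tree with no vertex of potential zero. This contradicts Lemma 5(i). So the two potentials differ, and $\pi(S\cup\{e\})$ has the larger score. But it is the potential of $V(S\cup\{e\})$, which is a listed subset of $S^*$. This contradicts the choice of $S$.

By Lemma 5(iii), every set of at most $k$ edges contains a listed set with the same value of $\varphi$. A best listed set therefore solves k Most Vital Edges Assignment.

For Min Edge Blocker Assignment, take $k=n-1$ and return a smallest listed set that reaches $U$ for the original costs. If there is none, return the $n$ edges of a row. In all cases the number of listed sets is at most $\binom{3n}{n}\le(27/4)^n$. □

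## 5 Exact resolution for bounded costs

We return to the unperturbed costs. We first allow them to be arbitrary, and decide whether $k$ deletions can increase the optimum by a given integer $\Delta\ge1$.

Renumber the columns so that the diagonal is an optimal assignment. Take an integral optimal potential $(p,q)$ for $G$, and replace $c_{ij}$ by $c_{ij}-p_i+q_j$. This decreases the cost of every assignment by $\varphi(\emptyset)$. We may thus assume that $c_{ij}\ge0$ and $c_{ii}=0$, and we seek a set $S$ with $|S|\le k$ and $\varphi(S)\ge\Delta$.

We represent potentials by cuts in a time-expanded digraph $D$, in the manner of Ford and Fulkerson [4]. For every index $i$ and every *level* $\theta\in[\Delta]$, it has a row vertex $i'_\theta$ and a column vertex $i''_\theta$. It has the following arcs, whenever both ends exist:

- *vertical arcs* $i'_\theta\to i'_{\theta-1}$ and $i''_\theta\to i''_{\theta-1}$, of infinite capacity;
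- *matching arcs* $i''_\theta\to i'_\theta$, of unit capacity;
- *labelled arcs* $i'_\theta\to j''_{\theta-c_{ij}}$ for $i\ne j$, of unit capacity and with label $(i,j)$.

Levels never increase along an arc. Vertex sets $X$ with no outgoing vertical arc correspond to integral potentials with coordinates in $[0,\Delta]$. In this correspondence, $i'_\theta\in X$ if and only if $\theta\le p_i$, and $j''_\theta\in X$ if and only if $\theta\le q_j$. An off-diagonal edge is violated exactly when some arc with that label leaves $X$. The number of matching arcs leaving $X$ is $\sum_i\max(q_i-p_i,0)$.

A *certificate* consists of

- a set $T\subseteq[n]$;
- integers $\Delta\ge\alpha_i>\beta_i\ge0$ for $i\in T$, which define the *source* $i'_{\alpha_i}$ and the *sink* $i''_{\beta_i+1}$ of $i$;
- a cut $Z$ between all these sources and all these sinks.

Its *size* is $|T|$ plus the number of distinct labels in $Z$. Its *gain* is $\sum_{i\in T}(\alpha_i-\beta_i)$ minus the number of matching arcs in $Z$. It is *good* if its size is at most $k$ and its gain is at least $\Delta$.

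**Lemma 7** *There is a set $S$ with $|S|\le k$ and $\varphi(S)\ge\Delta$ if and only if there is a good certificate. Given a good certificate, one can take for $S$ the edges $(i,i)$, $i\in T$, together with the labels in $Z$.*

**Proof:** Suppose $S$ exists, and start from the zero potential. While the value is below $\Delta$, Lemma 2 shows that the tight edges of $G-S$ contain no assignment. By Hall's theorem, some set of rows has fewer neighbours through these edges than it has members. Add 1 to these rows and to these neighbours. By integrality, the potential remains feasible for $S$, and its value increases by at least 1. After at most $\Delta$ steps, we have a potential of value at least $\Delta$ with coordinates in $[0,\Delta]$.

Let $X$ be the corresponding vertex set and $Z$ the set of arcs leaving it. Put $T=\{i:p_i>q_i\}$, $\alpha_i=p_i$ and $\beta_i=q_i$. The size of this certificate is the number of violated edges, and its gain is the value of the potential. So it is good.

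Conversely, consider a good certificate. Let $X$ be the set of vertices reachable from its sources in $D-Z$, and let $(p,q)$ be the corresponding potential. For $i\in T$, we have $p_i\ge\alpha_i$ and $q_i\le\beta_i$. For $i\notin T$, we have $p_i\le q_i$, since the highest row vertex of $i$ in $X$, if there is one, can only be entered through a matching arc. Every arc leaving $X$ belongs to $Z$. Hence $(p,q)$ is feasible for the stated set $S$, and its value is at least the gain. Lemma 2 gives $\varphi(S)\ge\Delta$. □

The next lemma is the structural result announced in the introduction. The idea is that a matching arc needs to be cut only if at least two sources compete for it. The competing sets are sparse enough to be 2-coloured, and the same holds for the sinks.

**Lemma 8** *If there is a good certificate, then there is one with the following property. For some $T_0\subseteq T$ with $|T_0|\le3k/4$, the set $Z$ is a minimal cut between the sources and the sinks of $T_0$. Moreover, $|Z|\le k\Delta$.*

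**Proof:** Choose a good certificate that minimizes $\sum_{i\in T}(\alpha_i-\beta_i)$. Removing arcs from $Z$ neither increases the size nor decreases the gain, so we may assume that $Z$ is minimal. Let $g$ be the number of labels in $Z$. There are at most $g\Delta$ labelled arcs in $Z$. As the gain is positive, there are at most $|T|\Delta$ matching arcs. Thus $|Z|\le k\Delta$.

Let $X$ be the set reachable from the sources in $D-Z$, and let $(p,q)$ be its potential. By minimality, $Z$ is exactly the set of arcs leaving $X$. Call an index $j$ *priced* if $p_j<q_j$. The matching arcs of $Z$ are the arcs $j''_\theta\to j'_\theta$ with $j$ priced and $p_j<\theta\le q_j$.

For a priced index $j$, let $A_j$ be the set of indices of $T$ whose source reaches $j''_{q_j}$ in $D-Z$. This set is nonempty. Through vertical arcs, the source of each member of $A_j$ reaches the tails of all matching arcs of $Z$ at $j$.

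Call a priced index $j$ *primary* if no path in $D-Z$ from a source to $j''_{q_j}$ visits a row vertex of a priced index. Suppose $j$ is priced but not primary, and take such a path through $h'_\theta$, with $h$ priced. Then
$$q_j\le\theta\le p_h<q_h.$$
From $h''_{q_h}$ we can descend to $h''_\theta$, cross to $h'_\theta$ and follow the path, all in $D-Z$. Hence $A_h\subseteq A_j$. Since $q_h>q_j$, repeating this step ends at a primary index. Therefore every set $A_j$ contains the set of a primary index.

*Claim. Every nonempty set $J$ of primary indices satisfies $|\bigcup_{j\in J}A_j|\ge|J|+1$.*

Suppose instead that $Q=\bigcup_{j\in J}A_j$ has $|Q|\le|J|$. We change the certificate as follows.

1. For each $i\in Q$, decrease $\alpha_i$ by 1, and drop $i$ from $T$ if $\alpha_i$ becomes equal to $\beta_i$.
2. Add to $Z$ all arcs whose label already occurs in $Z$.
3. Remove from $Z$ the arcs $j''_{q_j}\to j'_{q_j}$ for $j\in J$.

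Call the resulting arc set $Z'$. The size does not increase, the gain changes by $|J|-|Q|\ge0$, and $\sum(\alpha_i-\beta_i)$ decreases. To obtain a contradiction, it remains to show that $Z'$ is a cut.

Suppose a path in $D-Z'$ joins a new source to a new sink. It starts in $X$ and ends outside $X$, so it uses an arc removed in step 3. Let $P$ be its initial part, up to the tail $j''_{q_j}$ of the first such arc. Then $P$ avoids $Z$ and every label occurring in $Z$.

Say that $P$ starts at the new source of $i$. The old source of $i$ is either the same vertex or the vertex just above it, so it also reaches $j''_{q_j}$ in $D-Z$. Thus $i\in A_j\subseteq Q$, and $P$ starts one level below the old source. Since $j$ is primary, $P$ visits no row vertex of a priced index.

Now raise every vertex of $P$ by one level. We obtain a path in $D$ from the old source of $i$ to $j''_{q_j+1}$. It uses no label occurring in $Z$. It also uses no matching arc of $Z$, since these arcs end at row vertices of priced indices. Hence $j''_{q_j+1}\in X$, contrary to the definition of $q_j$. This proves the claim.

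A set system satisfying the claim has a 2-colouring with no monochromatic set, by a theorem of Lovász [11]. We recall a proof. By Hall's theorem, choose distinct representatives $t_j\in A_j$ for the primary indices. Colour all other elements of $T$ arbitrarily. While the set $J$ of indices with an uncoloured representative is nonempty, the claim gives some $j\in J$ such that $A_j$ contains a coloured element. Give $t_j$ the opposite colour.

We now have a 2-colouring of $T$ such that, in $D-Z$, the tail of every matching arc of $Z$ is reached by sources of both colours.

The construction is symmetric. Reversing all arcs and exchanging $i'_\theta$ with $i''_{\Delta+1-\theta}$ gives the digraph of the transposed cost matrix. This maps certificates to certificates, replacing $(\alpha_i,\beta_i)$ by $(\Delta-\beta_i,\Delta-\alpha_i)$. It preserves the size, the gain and $\sum(\alpha_i-\beta_i)$. So there is a second 2-colouring of $T$ such that the head of every matching arc of $Z$ reaches sinks of both colours. Together, the two colourings divide $T$ into four classes.

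For each label in $Z$, mark an index whose source reaches the tail of the highest arc of $Z$ with that label. Also mark an index whose sink is reached from the head of the lowest such arc. These indices exist because $Z$ is minimal. Through vertical arcs, they serve all arcs of $Z$ with that label. At most $2g$ indices are marked.

Let $R$ be the set of unmarked indices in a class having the most unmarked indices, and put $T_0=T\setminus R$. Then $|R|\ge(|T|-2g)/4$, so
$$|T_0|\le\frac{3|T|+2g}{4}\le\frac{3k}{4}.$$
The set $R$ is monochromatic in both colourings and contains no marked index. Hence, in $D-Z$, the tail of every arc of $Z$ is reached from a source of $T_0$, and its head reaches a sink of $T_0$. Thus $Z$ is a minimal cut for $T_0$. □

We will apply flow augmentation to the sources and sinks of $T_0$. Lemma 4 cannot be used directly, because its added arcs might connect the remaining sources to sinks. We derive a form that controls both sides of the cut.

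A *chain system* is a family of pairwise disjoint sequences of unit arcs, called *chains*. It *fits* a minimal cut $Z$ if it has $|Z|$ chains, each containing exactly one arc $z$ of $Z$, and the following hold in $D-Z$:

- both ends of every arc before $z$ in its chain are reachable from a source;
- both ends of every arc after $z$ in its chain reach a sink.

**Lemma 9** *Given an $N$-vertex digraph $D$ with sources and sinks, and an integer $\kappa$, one can list chain systems in time $2^{O(\kappa^4\log\kappa)}N^{O(1)}$ so that every minimal cut of size at most $\kappa$ is fitted by one of them. Each listed system has at most $\kappa$ chains, each with at most $N$ arcs.*

**Proof:** Join a new vertex $s$ to the sources, and the sinks to a new vertex $t$, by arcs of infinite capacity. Apply Lemma 4 to this digraph and to its reverse. Read all the resulting paths from $s$ to $t$. We may assume that they are simple.

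Take one path family from each list, having the same number of paths, at most $\kappa$, and take a bijection between them. For each matched pair $(P,P')$, consider the unit arcs common to both paths. Keep such an arc $y$ if every common arc that precedes $y$ on $P$ also precedes it on $P'$. The kept arcs, in the order of $P$, form a chain. List the systems obtained from all these choices.

Let $Z$ be a minimal cut of size at most $\kappa$. Take the two families that Lemma 4 provides for $Z$, and match the paths $P,P'$ that contain the same arc $z\in Z$. Let $X_0$ be the set reachable from $s$, and $Y_0$ the set that reaches $t$, when $Z$ is deleted and no augmenting arcs are present. These sets are disjoint. By Lemma 4(i), the part of $P$ before $z$ lies in $X_0$. Likewise, the part of $P'$ after $z$ lies in $Y_0$.

A common arc that precedes $z$ on $P$ lies in $X_0$, so it cannot follow $z$ on $P'$. Thus $z$ is kept, and all earlier arcs of its chain lie in $X_0$. If a kept arc follows $z$ on $P$, then by definition it follows $z$ on $P'$ as well, so it lies in $Y_0$. Hence the system fits $Z$. □

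We can now prove the main result.

**Theorem 4** *For arbitrary costs and an integer $\Delta\ge1$, one can find a set $S$ with $|S|\le k$ and $\varphi(S)\ge\varphi(\emptyset)+\Delta$, or determine that none exists, in time*
$$f(k,\Delta)\;n^{(3+\gamma)k/4}\;|I|^{O(1)}$$
*for some function $f$.*

**Proof:** By Lemma 7, it suffices to search for a good certificate. We enumerate all *schemes*, each consisting of the following data.

1. A set $T_0\subseteq[n]$ with $|T_0|\le3k/4$, and integers $\Delta\ge\alpha_i>\beta_i\ge0$ for $i\in T_0$.
2. A chain system listed by Lemma 9 for the sources and sinks of $T_0$, with $\kappa=k\Delta$.
3. Some *index slots* and some *label slots*, at most $k-|T_0|$ in total. Each index slot carries integers $\Delta\ge\alpha>\beta\ge0$.
4. A role for each chain. Either it is a *matching chain*, or it is attached to one label slot and given a level $\theta$. Each label slot receives at least one chain.

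We retain a scheme only if the sum of $\alpha-\beta$ over $T_0$ and the index slots, minus the number of matching chains, is at least $\Delta$.

Fix a scheme. Shorten each matching chain by omitting its labelled arcs. Then form a digraph $D^*$ from $D$ in two steps. First delete every arc that is still in a chain. Next, for each chain $(u_1,v_1),\dots,(u_m,v_m)$, add an arc from each term of the sequence
$$u_1,v_1,u_2,v_2,\dots,u_m,v_m$$
to the preceding term. A vertex set with no outgoing arc in $D^*$ contains an initial segment of each such sequence, and none of its later terms. So at most one arc of each chain leaves this set.

Each slot has a set of *choices*, and each choice declares some vertices *inner* and some *outer*.

- A choice for an index slot with integers $\alpha,\beta$ is an index $i\notin T_0$. It makes $i'_\alpha$ inner and $i''_{\beta+1}$ outer.
- A choice for a label slot is an edge $e$ such that each attached chain contains the arc labelled $e$ whose tail is at the level given to that chain. It makes the tails of these arcs inner and their heads outer.

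The sources of $T_0$ are always inner and its sinks are always outer. Since $D$ has $2n\Delta$ vertices, each slot has at most $2n\Delta$ choices. A selection of one choice per slot is *consistent* if the chosen indices are distinct and no inner vertex reaches an outer vertex in $D^*$.

Suppose a selection is consistent. Let $X$ be the set reachable from the inner vertices in $D^*$, and let $Z$ be the set of arcs of $D$ leaving $X$. Every arc of $Z$ lies in a chain, and each chain contributes at most one arc. A chain attached to a label slot contributes the arc prescribed by the choice. A matching chain can only contribute a matching arc. Let $T$ consist of $T_0$ and the chosen indices, with their integers $\alpha,\beta$. Its sources lie in $X$ and its sinks lie outside $X$. We therefore obtain a certificate of size at most $k$ and gain at least $\Delta$.

Conversely, suppose a good certificate exists. Take one, together with $T_0$, as in Lemma 8, and take a listed chain system that fits $Z$. Create one index slot for each element of $T\setminus T_0$, with its integers $\alpha_i,\beta_i$. Create one label slot for each label in $Z$. Give each chain the role determined by its arc of $Z$. This scheme is retained, and the certificate specifies a selection.

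Let $X$ be the set reachable from all sources of $T$ in $D-Z$. The arcs of $D$ leaving $X$ belong to $Z$, so they are deleted in $D^*$. In the sequence of a chain with arc $z\in Z$, the terms up to the tail of $z$ are reachable from a source, so they belong to $X$. The remaining terms reach a sink, so they do not. Hence no added arc leaves $X$ either. All inner vertices lie in $X$ and all outer vertices lie outside it, so the selection is consistent.

It remains to find a consistent selection. Each condition for consistency involves at most two choices. Compute reachability in $D^*$, and discard the scheme if a source of $T_0$ reaches a sink of $T_0$. Discard every choice that conflicts with itself or with $T_0$. Join two remaining choices from different slots if they do not conflict. If there are $r$ slots, the consistent selections are exactly the $r$-cliques of this graph, which has at most $2kn\Delta$ vertices.

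For $|T_0|=\tau$, the number of schemes is at most $n^{\tau+O(1)}$ times a function of $k$ and $\Delta$. Each scheme has $r\le k-\tau$ slots. As $\gamma\le1$ and $\tau\le3k/4$,
$$\tau+\gamma(k-\tau)\le\frac{(3+\gamma)k}{4},$$
which gives the stated running time. □

**Theorem 5** *For costs in $\{0,\dots,W\}$, k Most Vital Edges Assignment can be solved in time $f(k,W)\,n^{(3+\gamma)k/4+O(1)}$ for some function $f$. In particular, it can be solved in time $f(k,W)\,n^{0.948k+O(1)}$.*

**Proof:** Keep the original costs, with the diagonal as an optimal assignment. Given $S$ with $|S|\le k$, choose $k+1$ indices including every $i$ with $(i,i)\in S$. By Lemma 1, their rows and columns can be matched among themselves without using $S$. Keeping the other diagonal edges gives $\varphi(S)\le\varphi(\emptyset)+(k+1)W$.

Apply Theorem 4 for $\Delta=1,\dots,(k+1)W$. Return the set found for the largest successful $\Delta$, or the empty set if there is none. Finally, $(3+0.791)/4<0.948$. □

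With $\Delta=1$, Theorem 4 decides whether $k$ deletions can destroy all optimal assignments, whatever the costs. Consider in particular a bipartite graph that has a perfect matching, and give cost 0 to its edges and cost 1 to its non-edges. We can then decide in time $f(k)\,n^{0.948k+O(1)}$ whether $k$ deletions can destroy all its perfect matchings.

## 6 Conclusions

We have answered the question of [1] about better exact algorithms in two ways. For arbitrary costs, the running time falls from $n^{n+1}$ to $6.75^n$, up to a polynomial factor. By Theorem 2, a subexponential bound would also give one for Subset Sum.

For any fixed cost bound $W\ge2$, Theorems 1 and 5 tie the problem to clique detection in both directions. If $\gamma^*$ is the infimum of the admissible values of $\gamma$, the best coefficient of $k$ in the exponent lies between $\gamma^*$ and $(3+\gamma^*)/4$. Faster clique algorithms improve our bound directly. For example, the announced bound $\omega\le9/4$ [14] gives every coefficient above $15/16$. The function $f$ inherited from flow augmentation grows very quickly, so this second algorithm is of theoretical interest.

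Two questions remain open. The first is whether the coefficient for bounded costs equals $\gamma^*$. The second is whether a coefficient below 1 is possible when both the costs and the increase are unbounded. Lemma 8 holds for every $\Delta$, so the obstacle to our method there is the size of the time-expanded digraph and of its cut.
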